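# Re-solving Has Polynomial Loss in Dynamic Pricing with Money-Back Guarantees, Scarce Stock and a Long Return Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-solving a fluid model in every period is the standard way to improve a static pricing heuristic. Without product returns, it loses only a bounded amount of revenue when demand is smooth and stock is scarce. We show that this guarantee fails in the money-back guarantee model of Liu and Chen (2022). We assume smooth valuations with an increasing failure rate, a fixed return time between half a season and a full season, and stock scarce enough that the fluid plan sells out before the first return. In a system of scale $k$, re-solving then loses $k^{\alpha+o(1)}$ against the optimal policy, where $1/8<\alpha<1/2$. The exponent is determined by a Brownian survival problem. It depends only on the share $w$ of inventory variance that past sales reveal in advance, and $\alpha=(1-w)/2+o(w)$ as $w\to0$. On the same instances the static fluid heuristic loses $\Theta(\sqrt k)$, while a policy with a safety stock has polylogarithmic loss.

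**Key words:** revenue management; dynamic pricing; money-back guarantee; re-solving; persistence exponent

## 1. Introduction

A retailer who offers a money-back guarantee (MBG) can sell part of his stock twice. Online return rates reach about 20% (see Liu and Chen 2022), so returns can become the main source of supply late in a season. When the return time is fixed, this supply is partly predictable. The retailer knows when each sold unit may come back, although he does not know whether it will.

Liu and Chen (2022) study the joint choice of prices and MBGs in this setting. Their dynamic program records all recent sales and is too large to solve. They therefore solve a fluid model, called DPR, and use its prices as a static heuristic. A distinctive feature of their solution is that a retailer with scarce stock sells out early and afterwards sells only returns.

The natural improvement is to re-solve DPR in every period, using the current stock and the recent sales. In the classical problem with smooth demand and scarce stock, re-solving reduces the loss from order $\sqrt k$ to a constant, where $k$ is the scale of the system (Jasin 2014, Wang and Wang 2022). We ask how much it achieves with MBGs. We consider smooth valuations with an increasing failure rate, a return time longer than half the season, and a fluid plan that sells out before returns begin (Assumption 1). In this regime we make three contributions.

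First, we determine the exponent of the loss. Re-solving loses $k^{\alpha(w)+o(1)}$ against the optimal policy, where $w\in(0,1/2)$ is an explicit variance ratio and

$$
\frac18<\frac{1-w}{2}-\frac{w^2}{4(1-w)}\le\alpha(w)<\frac12 .
$$

At a return rate of 20%, the exponent exceeds $0.447$. The explicit lower bound is exact to first order as $w\to0$.

Second, we identify where the exponent comes from. Read backward in time, the stock is approximated by a Brownian motion whose drift depends on the convex hull of the supply forecast. The probability of low stock becomes a survival probability for this process. We prove that it decays with a well-defined exponent and transfer that exponent to the pricing problem.

Third, we show that the polynomial loss is avoidable, since a safety stock reduces it to a power of $\log k$. We also prove that the static heuristic loses $\Theta(\sqrt k)$. In our regime this confirms the asymptotic optimality that Liu and Chen observed numerically.

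Section 2 discusses related work, and Section 3 presents the model. Section 4 analyzes re-solving and the two benchmarks, with the main result in Proposition 3. Section 5 concludes. The proofs are in the appendix.

## 2. Literature Review

Fluid heuristics for dynamic pricing go back to Gallego and van Ryzin (1994). Under regularity conditions, Jasin (2014) obtains logarithmic loss by re-solving, and Wang and Wang (2022) obtain bounded loss against the optimal policy. Hu et al. (2019) and Liu and Chen (2022) add resalable returns to the model. We know of no earlier determination of the loss from re-solving with returns.

Re-solving is known to fail in other problems. Bumpensanti and Wang (2020) show a square-root loss with finitely many customer types and a degenerate linear program. Besbes et al. (2024) and Chen and Wang (2025) obtain a range of regret exponents against the hindsight optimum. Those exponents are set by how thin the reward distribution is, and their lower bounds apply to all policies. In our model demand is smooth, and the polynomial loss belongs to the heuristic alone.

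Safety stocks are an established remedy. Lei and Jasin (2020) use buffers for reusable resources with fixed service times. The closest work is Chen et al. (2026), on online linear programming with exogenous replenishment. They obtain polylogarithmic regret for continuous nondegenerate distributions by building and then releasing a buffer. They also observe numerically that an adapted classical algorithm often runs near zero stock. Our benchmark policy borrows their buffer idea and the two-price control of Kim and Randhawa (2018) and Balseiro et al. (2023). We do not claim its design as new.

Our analysis uses the classical convex-minorant solution of deterministic planning problems (Modigliani and Hohn 1955) and a time reversal in the spirit of Siegmund (1976). Mallein and Miłoś (2018) study the survival exponent of a Brownian motion above a frozen Brownian path. Our process and exponent are different, but like them we use correlation inequalities and work on a logarithmic time scale.

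## 3. The Model with Positive Return Times

### 3.1. The Retailer's Problem

We use the model of Liu and Chen (2022, Section 4). The retailer has $c$ units and $T$ periods. In each period a customer arrives with probability $\lambda\in(0,1]$. The product fits her with probability $\beta\in(0,1)$, and we write $\rho=1-\beta$. A return costs her $h>0$. Her valuation distribution $F$ has an increasing failure rate and a positive, continuously differentiable density $f$ on $(0,\infty)$. Let $\bar F=1-F$.

Choosing a price in period $t$ amounts to choosing a sale probability $q_t\in[0,\lambda]$. Let $m_t\in\{0,1\}$ indicate an MBG. The expected revenue net of refunds is

$$
r(q_t)-\rho h\,m_tq_t,\qquad r(q)=\beta q\,\bar F^{-1}(q/\lambda).
$$

The function $r$ is continuous, vanishes at $0$ and $\lambda$, and has a continuous negative second derivative in between. Let $\bar q$ be its maximizer.

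Let $S_t$ indicate a sale. A unit sold with an MBG in period $t$ comes back with probability $\rho$, independently of everything else, and can be resold from period $t+\tau$. (This shifts the original indexing by one period, which our scaling permits.) Let $R_t$ indicate a return, and let $X_t$ and $I_t$ be the opening and closing stock:

$$
X_1=c,\qquad I_t=X_t-S_t,\qquad X_{t+1}=I_t+R_{t+1}.
$$

A policy may use the whole history and must set $q_t=0$ when $X_t=0$. Let $V^*$ be the optimal expected revenue.

We let $(T,\tau,c)=k(T_0,\tau_0,c_0)+O(1)$ with $k\to\infty$ and all other parameters fixed. Write $n=T-\tau$.

### 3.2. Fluid Model

**Assumption 1.** We have $\tau_0<T_0<2\tau_0$. There are rates $\lambda_1<\lambda$ and $0<\lambda_2<\lambda_3=\rho\lambda_1$ such that

$$
(T_0-\tau_0)\lambda_1+(2\tau_0-T_0)\lambda_2=c_0,\qquad
r'(\lambda_1)+\rho\,[r'(\lambda_3)-h]=r'(\lambda_2). \tag{1}
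$$

These are the optimality conditions for the case $\kappa=K=1$ in Proposition 6 of Liu and Chen (2022), illustrated in their Figure 3(d). The fluid plan $(q_t^*,m_t^*)$ has three episodes.

| Periods | $q_t^*$ | $m_t^*$ | Fluid stock |
|---|---|---|---|
| $1,\dots,n$ | $\lambda_1$ | 1 | falls |
| $n+1,\dots,\tau$ | $\lambda_2$ | 0 | falls to zero |
| $\tau+1,\dots,T$ | $\lambda_3$ | 0 | stays at zero |

Let $\bar V$ be its revenue. Because $r'(\lambda_2)>r'(\lambda_1)$, Equation (1) gives $r'(\lambda_3)>h$, and hence $\lambda_3<\bar q$.

**Lemma 1.** *For any $F,\lambda,\beta,h$ as above and any $\tau_0<T_0<2\tau_0$, Assumption 1 holds for all sufficiently small $c_0>0$.*

The regime therefore requires no coincidence among the parameters. We impose Assumption 1 from now on. The letter $C$ denotes positive constants that may depend on the instance but not on $k$.

**Lemma 2.** *The expected revenue $V$ of any policy satisfies*

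$$
\bar V-V=\mathbb E\sum_{t=1}^T\delta_t+[r'(\lambda_2)-r'(\lambda_3)]\,\mathbb EI_\tau+r'(\lambda_3)\,\mathbb EI_T+O(1), \tag{2}
$$

*where the last term does not depend on the policy. Here $0\le\delta_t\le C(|q_t-q_t^*|+|m_t-m_t^*|)^2$ for all $t$, and $\delta_t\ge C^{-1}(q_t-q_t^*)^2$ for $t>n$.*

Thus a policy pays quadratically for leaving the fluid rates, and it pays for holding stock only at times $\tau$ and $T$.

### 3.3. Heuristics

The *DPR heuristic* uses $(q_t^*,m_t^*)$ whenever stock is available. Its expected revenue is $V^H$.

The *re-solving heuristic* solves the following problem in every period $t$:

$$
\begin{aligned}
\max_{\tilde q_j\in[0,\lambda],\ \tilde m_j\in\{0,1\}}\quad&\sum_{j=t}^T[r(\tilde q_j)-\rho h\,\tilde m_j\tilde q_j]\\
\text{subject to}\quad&\sum_{j=t}^e\tilde q_j\le X_t+\rho\sum_{j=t+1}^e\nu_{j-\tau},\qquad t\le e\le T.
\end{aligned} \tag{3}
$$

Here $\nu_j=0$ for $j\le0$, $\nu_j=m_jS_j$ for $1\le j<t$, and $\nu_j=\tilde m_j\tilde q_j$ for $j\ge t$. This is DPR started from the full current state. The heuristic implements the first decision of any optimal plan, and its expected revenue is $V^R$. When $q_t=0$ we set $m_t=0$.

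**Lemma 3.** *For $t>n$, the re-solving heuristic uses $m_t=0$ and*

$$
q_t=\min\Big\{\bar q,\ \min_{t\le e\le T}\frac{X_t+\rho\sum_{j=t+1}^e\nu_{j-\tau}}{e-t+1}\Big\}. \tag{4}
$$

Up to the cap $\bar q$, the retailer sells at the highest constant rate that his forecast can sustain.

## 4. Performance of the Re-solving Heuristic

### 4.1. The Inventory Process

Index the third episode by $i=1,\dots,n$, and put

$$
x_i=X_{\tau+i},\qquad a_i=\lambda_3-q_{\tau+i},\qquad \ell_i=n-i+1,\qquad d_i=\min(i,\ell_i).
$$

We split the inventory noise into two parts:

$$
P_i=\sum_{j\le i}(\rho m_jS_j-\lambda_3),\qquad
Q_i=\sum_{j\le i}(R_{\tau+j}-\rho m_jS_j)-\sum_{j<i}(S_{\tau+j}-q_{\tau+j}).
$$

The retailer knows the whole path of $P$ before the episode starts, whereas $Q$ is revealed gradually. Under any policy,

$$
x_i=I_\tau+\lambda_3+P_i+Q_i+\sum_{j<i}a_j. \tag{5}
$$

Under re-solving, Equation (4) becomes

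$$
a_i=\max\Big\{\lambda_3-\bar q,\ \max_{1\le v\le\ell_i}\frac{P_i-P_{i+v-1}-x_i+\lambda_3}{v}\Big\}. \tag{6}
$$

An event holds *with overwhelming probability* if its complement has probability $O(k^{-M})$ for every $M$. We write $U\preceq U'$ if, for some $C$, the bound $U\le(\log k)^CU'$ holds with overwhelming probability, simultaneously for all indices involved.

**Lemma 4.** *Under re-solving:*

*(i) $|q_t-\lambda_1|+1-m_t\preceq\ell_t^{-1/2}$ for $t\le n$;*

*(ii) $|q_t-\lambda_2|\preceq(\tau-t+1)^{-1/2}$ for $n<t\le\tau$, and $I_\tau\preceq1$;*

*(iii) $a_i\preceq(1+x_i)^{-1}$, $-a_i\preceq\ell_i^{-1/2}$, $x_i\preceq\ell_i^{1/2}$, and $\sum_{j=i-s}^{i-1}|a_j|\preceq\sqrt s$ for $1\le s<i$.*

Together with Lemma 2, this shows that a polynomial loss can arise only from low stock in the third episode.

### 4.2. A Brownian Model

At the fluid rates, $P$ has variance $\rho^2\lambda_1(1-\lambda_1)$ per period, and $Q$ has variance $\rho\beta\lambda_1+\lambda_3(1-\lambda_3)$. The sum is $\sigma^2=2\lambda_3(1-\lambda_3)$, so the foreseeable share is

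$$
w=\frac{\rho(1-\lambda_1)}{2(1-\rho\lambda_1)}\in\Big(0,\frac\rho2\Big). \tag{7}
$$

For any $w\in(0,1)$, let $W$ and $B$ be independent two-sided Brownian motions with variance rates $w$ and $1-w$, and let $N=W+B$. Reading (5) and (6) backward in time suggests the equation

$$
Y_s=1+N_s-\int_0^sG_u(Y_u)\,du,\qquad
G_s(y)=\sup_{v>0}\frac{W_s-W_{s-v}-y}{v}. \tag{8}
$$

It has a unique solution up to the time $\zeta$ at which $Y$ reaches zero. Let $\pi(t)=\mathbb P(\zeta>t)$.

**Proposition 1.** *For every $w\in(0,1)$, the limit $\theta(w)=-\lim_{t\to\infty}\log\pi(t)/\log t$ exists, and*

$$
\frac12<\theta(w)\le\frac{1+w}{2}+\frac{w^2}{4(1-w)}.
$$

*Moreover, $\theta(w)=(1+w)/2+o(w)$ as $w\to0$.*

For fixed $y>0$, the variable $G_s(y)$ is exponential with mean $w/(2y)$. Gaps in the forecast therefore make the retailer hold back a little when stock is low. A drift of order $1/y$ matters equally at every scale, so it changes the usual Brownian exponent $1/2$. The next lemma transfers the new exponent to the pricing problem.

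**Lemma 5.** *Let $w$ be given by (7), and let $0<\theta'<\theta(w)<\theta''$. There is a $C$ such that, under re-solving and for large $k$:*

*(i) $\mathbb P(x_i\le y)\le(\log k)^C(y^2/d_i)^{\theta'}$ for all $i\le n$ and $y\ge1$;*

*(ii) $\mathbb P(x_i\le(\log k)^C)\ge k^{-\theta''}$ for all $i\le k/(\log k)^C$.*

### 4.3. Benchmarks

Let $\Lambda$ be a sufficiently large power of $\log k$. The *buffer policy* re-solves through period $\tau$ and offers no MBG afterwards. In period $\tau+i$ it sells nothing if $x_i=0$ or $d_i<\Lambda^7$. Otherwise it uses

$$
q_{\tau+i}=\begin{cases}\lambda_3-\Lambda^3/\sqrt{d_i}&\text{if }x_i\le\sqrt{d_i},\\ \lambda_3+\Lambda^3/\sqrt{d_i}&\text{if }x_i>\sqrt{d_i}.\end{cases}
$$

Let $V^B$ be its expected revenue.

**Proposition 2.** *Under Assumption 1, both $V^*-V^B$ and $|\bar V-V^*|$ are $O((\log k)^C)$ for some $C$. In addition, $V^*-V^H=\Theta(\sqrt k)$.*

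### 4.4. The Loss from Re-solving

**Proposition 3.** *Under Assumption 1,*

$$
\lim_{k\to\infty}\frac{\log(V^*-V^R)}{\log k}=\alpha(w):=1-\theta(w),
$$

*where $w$ is given by (7). The exponent satisfies*

$$
\frac18<\frac{1+\beta}{4}-\frac{(1-\beta)^2}{8(1+\beta)}
<\frac{1-w}{2}-\frac{w^2}{4(1-w)}\le\alpha(w)<\frac12,
$$

*and $\alpha(w)=(1-w)/2+o(w)$ as $w\to0$.*

In this regime, re-solving beats the static heuristic by a power of $k$ at every fit probability, and it falls short of the buffer policy by another power of $k$. It protects against the shortages it can foresee, but these account for less than half of the inventory variance. As the fit probability approaches one, its exponent approaches that of the static heuristic.

## 5. Conclusions

With scarce stock and a long fixed return time, we have determined how far re-solving improves the loss exponent of the DPR heuristic. The answer lies strictly between $1/8$ and $1/2$ and depends on how predictable the returns are. In large systems, a retailer who relies on returned units should carry a safety stock even though the fluid plan carries none.

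Several questions remain. We characterize $\alpha(w)$ through (8) but have no closed form for it. We do not treat return times of at most half the season, for which several return-only episodes can interact. Finally, our results are asymptotic and do not rank the policies in small systems.

## Appendix A: Notations and Proofs

### A.1. Notations and Tools

We construct the system from independent uniform variables $U_t$ and independent Bernoulli($\rho$) variables $\chi_t$:

$$
S_t=\mathbf 1\{U_t\le q_t\},\qquad R_{t+\tau}=m_tS_t\chi_t,\qquad S_t^\circ=\mathbf 1\{U_t\le q_t^*\}.
$$

All stocks and losses are $O(k)$, so events of probability $O(k^{-M})$ can be ignored in their expectations. Besides standard stochastic calculus and Azuma's inequality, we use the following facts.

**(F1)** If a martingale $Z$ starts at zero and has increments bounded by 2, then $\mathbb P(|Z_j|\ge x,\langle Z\rangle_j\le v)\le2e^{-x^2/(2v+4x)}$ (Freedman 1975).

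**(F2)** The first $O(k)$ partial sums of bounded, centered i.i.d. vectors with nonsingular covariance can be coupled with a Brownian motion of the same covariance so that the maximal distance is $\preceq1$ (Einmahl 1989, Zaitsev 1998).

**(F3)** Events that are increasing in the paths $(W,B)$ are positively correlated. Pitt (1982) proves this for increasing functions of Gaussian vectors with nonnegative covariances. To pass to paths, condition on the values on a finite grid. The conditional probabilities are increasing in these values, and they converge as the grid is refined and extended.

**(F4)** If $\phi(0)=0$, $\|\phi'\|_2\le C$ and $p>1$, then every event $E$ satisfies
$$
\mathbb P((W,B+\phi)\in E)\le C_p\,\mathbb P((W,B)\in E)^{1/p}.
$$
The same holds with the two probabilities exchanged. This follows from the Cameron–Martin formula and Hölder's inequality.

**(F5)** If a functional $\Phi$ of a standard multidimensional Brownian motion changes by at most $L\|\phi'\|_2$ under each shift $\phi$, then $\mathbb P(\Phi\le\mathbb E\Phi-u)\le e^{-u^2/(2L^2)}$ for $u>0$ (see Ledoux 2001).

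**(F6)** If $J$ is a finite set of consecutive integers and $M>0$, then
$$
\mathbb P(N_{2^j}>M2^{j/2}\text{ for all }j\in J)\le e^{-M^2|J|/12}.
$$
Indeed, $\sum_{j\in J}2^{-j/2}N_{2^j}$ is a centered Gaussian variable with variance at most $6|J|$.

### A.2. Proofs for Section 3

**Proof of Lemma 1.** With $\tilde p=\bar F^{-1}(q/\lambda)$, we have $r'(q)=\beta[\tilde p-\bar F(\tilde p)/f(\tilde p)]$. The ratio $\bar F/f$ is nonincreasing, so $r'(q)\to\infty$ as $q\to0$. Replacing $q$ by $\rho q$ raises $\tilde p$ by at most $\log(1/\rho)\bar F(\tilde p)/f(\tilde p)$. Hence $r'(\rho q)-r'(q)$ stays bounded as $q\to0$.

For small $\lambda_1$, it follows that $r'(\lambda_1)+\rho[r'(\rho\lambda_1)-h]>r'(\rho\lambda_1)$. The second equation in (1) then defines $\lambda_2\in(0,\rho\lambda_1)$ continuously. The resulting $c_0$ is positive, is continuous in $\lambda_1$, and tends to zero with $\lambda_1$. It therefore takes all small positive values. ∎

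**Proof of Lemma 2.** Take multipliers $\mu_1\ge\dots\ge\mu_T\ge0$, with $\mu_t=0$ for $t>T$, and define

$$
g_t(q,m)=r(q)-q[\mu_t-m\rho(\mu_{t+\tau}-h)].
$$

Summation by parts gives $\sum_t(\mu_t-\mu_{t+1})I_t=\mu_1c+\sum_t\mu_t(R_t-S_t)$. Therefore

$$
V=\mu_1c+\mathbb E\sum_tg_t(q_t,m_t)-\mathbb E\sum_t(\mu_t-\mu_{t+1})I_t. \tag{9}
$$

Choose $\mu_t=r'(\lambda_2)$ for $t\le\tau$ and $\mu_t=r'(\lambda_3)$ for $\tau<t\le T$. By (1) and $r'(\lambda_3)>h$, the pair $(q_t^*,m_t^*)$ maximizes $g_t$. Set $\delta_t=g_t(q_t^*,m_t^*)-g_t(q_t,m_t)$. Then (2) follows from

$$
\mu_1c+\sum_tg_t(q_t^*,m_t^*)=\bar V+\mu_1[c-n\lambda_1-(\tau-n)\lambda_2]=\bar V+O(1).
$$

The bounds on $\delta_t$ follow from Taylor's theorem near $q_t^*$, and from boundedness and strict concavity elsewhere. For $t>n$ we also use $g_t(q,1)\le g_t(q,0)$. ∎

The same summation applies to Problem (3), with the constraint slacks in place of $I_t$. It gives the following **certificate**. Suppose a feasible plan maximizes every $g_j$ and has zero slack wherever $\mu_j>\mu_{j+1}$. Then the plan is optimal, and every optimal plan maximizes every $g_j$.

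**Proof of Lemma 3.** For $t>n$, the right sides in (3) do not depend on the plan. Initial periods with a zero right side force a zero rate, in agreement with (4), and can be deleted.

Take the greatest convex minorant of the remaining right sides, anchored at zero just before the first period. Let $\tilde q_j$ be its slopes, capped at $\bar q$, and let $\tilde m_j=0$. This plan is feasible. The multipliers $\mu_j=r'(\tilde q_j)$ are nonnegative and nonincreasing, and they drop only at tight constraints. The certificate applies, and the first capped slope is (4). ∎

### A.3. Proof of Lemma 4

**Part (i).** We first solve (3) at a time $t\le n$, assuming that $m_j=1$ for all $j<t$. Put $D_u=\sum_{j<u}(S_j-\lambda_1)$ and

$$
\epsilon_1=\frac{1+\max_{u\le t}|D_u|}{k},\qquad
\epsilon_2=\max_{u\le t}\frac{D_t-D_u}{n-u+1}\ge0 .
$$

We claim that if both are below a small constant, then

$$
m_t=1,\qquad -C(\epsilon_1+\epsilon_2)\le q_t-\lambda_1\le C\epsilon_1. \tag{10}
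$$

Consider a plan that offers an MBG and sells at a constant rate $q$ near $\lambda_1$ in periods $t,\dots,n$. The supply available for periods $n+1,\dots,e$ is

$$
\mathcal C_e=c-\sum_{j\le n}\nu_j+\rho\sum_{j\le e-\tau}\nu_j\qquad(n<e\le T).
$$

Set $\mathcal C_n=0$. After period $n$, let the plan follow the slopes of the greatest convex minorant of $\mathcal C$, without MBGs. The first and last slopes are

$$
y(q)=\min_{\tau\le e\le T}\frac{\mathcal C_e}{e-n},\qquad
z(q)=\rho\max_{1\le u\le n}\frac{\nu_u+\dots+\nu_n}{n-u+1}.
$$

For the first formula, note that $\mathcal C_e$ is a positive constant on $n<e\le\tau$. For the second, the last slope is $\max_{n\le e<T}(\mathcal C_T-\mathcal C_e)/(T-e)$. Indices $n<e<\tau$ are dominated by $e=\tau$. So is $e=n$, because the average slope is near $\lambda_2$ before $\tau$ and near $\lambda_3>\lambda_2$ afterwards.

Both functions are Lipschitz uniformly in $k$, with $y$ nonincreasing and $z$ nondecreasing. Also $|y(\lambda_1)-\lambda_2|\le C\epsilon_1$ and $z(\lambda_1)=\lambda_3+\rho\epsilon_2$. Hence

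$$
\Psi(q)=r'(q)+\rho[r'(z(q))-h]-r'(y(q))
$$

decreases at rate at least $C^{-1}$ in a fixed neighborhood of $\lambda_1$. By (1), $-C(\epsilon_1+\epsilon_2)\le\Psi(\lambda_1)\le C\epsilon_1$. Thus $\Psi$ has a root $q$ in the range given by (10).

For this root, set $\mu_j=r'(y(q))$ for $t\le j\le n$ and $\mu_j=r'(\tilde q_j)$ for $n<j\le T$. These multipliers are positive and nonincreasing, and they drop only at tight constraints. The function $\mathcal C$ is linear on $[t+\tau-1,T]$, so its minorant has no kink inside that interval. Therefore $\mu_{j+\tau}=r'(z(q))>h$ for $t\le j\le n$. For these $j$, the equation $\Psi(q)=0$ makes $(q,1)$ the unique maximizer of $g_j$. The certificate proves (10).

We now follow the heuristic over time. Let $L=\log k$. By Azuma's inequality, with overwhelming probability $|\sum_{j=u}^{t-1}(S_j-q_j)|\le L\sqrt{t-u}$ for all $u<t$. Define the nondecreasing sequence

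$$
b_t=\frac L{\sqrt k}+\frac1k\sum_{j<t}|q_j-\lambda_1|.
$$

Then $\epsilon_1\le Cb_t$. If (10) has held before time $t$, its upper bound gives $q_j-\lambda_1\le Cb_t$ for $j<t$. It follows that $\epsilon_2\le Cb_t+L/\sqrt{\ell_t}$. Whenever these bounds are small, (10) yields

$$
|q_t-\lambda_1|\le C\Big(b_t+\frac L{\sqrt{\ell_t}}\Big),\qquad
b_{t+1}\le\Big(1+\frac Ck\Big)b_t+\frac{CL}{k\sqrt{\ell_t}}.
$$

Gronwall's inequality gives $b_t\le CL/\sqrt k$. The induction therefore continues as long as $\ell_t\ge L^3$. For the remaining periods, (i) is trivial.

Part (i) and Azuma's inequality also give

$$
|P_j-P_i|+|Q_j-Q_i|\preceq\sqrt{j-i}\qquad(i<j), \tag{11}
$$

whatever policy is used after period $n$.

**Part (ii).** Put $\ell=\tau-t+1$, $y_t=X_t/\ell$ and $\lambda'=(\lambda_2+\lambda_3)/2$. By (11), there is a power $\Lambda_0$ of $\log k$ such that, with overwhelming probability, $v\lambda_3+P_v\ge v\lambda'-\Lambda_0$ for all $v$. If $y_t\le\lambda'$, Equation (4) then gives $0\le y_t-q_t\le\Lambda_0/\ell$. Moreover,

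$$
y_{t+1}-y_t=\frac{(y_t-q_t)-(S_t-q_t)}{\ell-1}.
$$

By (i), $|y_{n+1}-\lambda_2|\preceq k^{-1/2}$. The martingale terms up to time $t$ have a sum of absolute value $\preceq\ell^{-1/2}$. While $y$ stays below $\lambda'$, the drift terms sum to at most $\Lambda_0/\ell$. Induction gives $|y_t-\lambda_2|\preceq\ell^{-1/2}$ until $\ell$ falls to a suitable power of $\log k$. At that point $X_t\preceq1$, and the remaining claims follow.

From now on, $\Lambda$ is a power of $\log k$ such that, with overwhelming probability,

$$
x_1\le\Lambda,\qquad |P_j-P_i|+|Q_j-Q_i|\le\Lambda\sqrt{j-i}\quad(i<j). \tag{12}
$$

**Part (iii).** By (6) and (12),

$$
a_i\le\max\Big\{\lambda_3-\bar q,\ \max_{v\le\ell_i}\frac{2\Lambda\sqrt v-(1+x_i)}{v}\Big\}\le\frac{\Lambda^2}{1+x_i}.
$$

The middle expression also shows that $a_j\le-3\Lambda/\sqrt{\ell_j}$ whenever $x_j>5\Lambda\sqrt{\ell_j}$ and $\ell_j\ge\Lambda^3$. Fix $i$ with $\ell_i\ge\Lambda^3$, and let $u\le i$ be the last index with $x_u\le5\Lambda\sqrt{\ell_u}$. By (5),

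$$
x_i\le6\Lambda\sqrt{\ell_u}+1-6\Lambda\big(\sqrt{\ell_u}-\sqrt{\ell_i+1}\big)=1+6\Lambda\sqrt{\ell_i+1}.
$$

Stock rises by at most one unit per period, so $x_i\preceq\sqrt{\ell_i}$ for all $i$. Taking $v=\ell_i$ in (6) gives $-a_i\preceq\ell_i^{-1/2}$.

For the final claim, let $u$ be the last index in $[i-s,i]$ with $x_u\le\sqrt s$, or $u=i-s$ if there is none. By (5), $\sum_{j=i-s}^{u-1}a_j\le(1+\Lambda)\sqrt s$. The later terms sum to at most $1+\Lambda^2\sqrt s$. The negative parts of all $s$ terms have sum $\preceq\sum_j\ell_j^{-1/2}\le2\sqrt s$. These three bounds prove the claim. ∎

### A.4. Proof of Proposition 1

For $y>0$, the function $G_s(y)$ is nonnegative, nonincreasing and convex in $y$. It is locally bounded in $(s,y)$, because $W$ is continuous and $W_u/u\to0$ as $u\to-\infty$. It is therefore locally Lipschitz in $y$, uniformly on bounded time intervals. For $y<0$ it equals $+\infty$.

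With $K=N-Y$, Equation (8) is the ordinary differential equation

$$
K_s'=\Gamma_s(K_s):=\sup_{v>0}\frac{K_s-B_s-W_{s-v}}{v},\qquad K_0=-1, \tag{13}
$$

on the domain $K_s<N_s$. The local Lipschitz property gives existence, uniqueness, and comparison with subsolutions and supersolutions. Since $K$ is nondecreasing, a solution can end only when $Y$ reaches zero. Raising $B$ or $W$, or lowering the initial value, lowers $K$ and cannot shorten its life.

Write $A_s=G_s(Y_s)$, and include $(W_u)_{u\le0}$ in the initial information. Let $\xi(R)$ be the probability that $Y$ reaches $R$ before zero. For every $M$,

$$
\pi(R^2\log^2R)-O(R^{-M})\le\xi(R)\le\pi(R^2/\log^2R)+O(R^{-M}). \tag{14}
$$

The right inequality follows from $Y\le1+N$. For the left one, $Y$ cannot stay in $(0,R)$ over an interval of length $R^2$ on which $N$ falls by $R$. Such falls have a fixed positive probability and are independent on disjoint intervals.

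**Step 1: A lower bound on survival.** Let $\mathbb E_0$ denote expectation in the driftless model, where $Y=1+N$ and $A_s=G_s(Y_s)$. Let $\vartheta$ be the exit time of $Y$ from $(1/2,R)$. We first show that, for $a>0$ and measurable $\omega\ge0$,

$$
\mathbb E_0\int_0^\vartheta\omega(Y_s)\mathbf 1\{A_s>a\}\,ds\le\int_{1/2}^R\omega(y)e^{-2ay/w}\,dy. \tag{15}
$$

For each fixed $s$, the reversed increments $(W_s-W_{s-v},N_s-N_{s-v})_{v\ge0}$ have the law of $(W_v,N_v)_{v\ge0}$. After this substitution, $Y_s=y$ means $N_s=y-1$, and $s<\vartheta$ implies that $N$ has not yet reached $y-1/2$. Also, $A_s>a$ implies that $W$ meets the line $v\mapsto y+av$. Call this last event $E_y$.

By the occupation time formula, the left side of (15) is at most $\int_{1/2}^R\omega(y)\,\mathbb E[L_y;E_y]\,dy$. Here $L_y$ is the local time of $N$ at $y-1$ before $N$ reaches $y-1/2$.

The martingale $\exp((2aW_v-2a^2v)/w)$ shows that $\mathbb P(E_y)=e^{-2ay/w}$. It also shows that, given $E_y$, the process $W$ has drift $2a$ until it meets the line and no drift afterwards. Thus $N$ has nonnegative drift given $E_y$. Tanaka's formula for $(N-y+1)^+$, which is at most $1/2$ up to the stopping time, gives $\mathbb E[L_y\mid E_y]\le1$. This proves (15).

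Integrating (15) over $a$ shows that $\mathbb E_0\int_0^\vartheta A_s^2\,ds<\infty$ and that

$$
\mathbb E_0\int_0^\vartheta A_s\,ds\le\frac w2\log2R,\qquad
\mathbb E_0\int_0^\vartheta(2Y_s-1)A_s^2\,ds\le w^2\log2R .
$$

The integral $\int_0^\vartheta A_s^2\,ds$ is almost surely finite in both models. By Girsanov's theorem applied to $B$, the model (8) stopped at $\vartheta$ has density

$$
\mathcal D=\exp\Big(-\frac1{1-w}\int_0^\vartheta A_s\,dB_s-\frac1{2(1-w)}\int_0^\vartheta A_s^2\,ds\Big)
$$

with respect to the driftless model. The event $H=\{Y_\vartheta=R\}$ has driftless probability $1/(2R-1)$, and $(2R-1)\mathbf 1_H=2Y_\vartheta-1$. By the Itô isometry and the martingale property of $Y$,

$$
\mathbb E_0[\log\mathcal D\mid H]=-2\,\mathbb E_0\int_0^\vartheta A_s\,ds-\frac1{2(1-w)}\mathbb E_0\int_0^\vartheta(2Y_s-1)A_s^2\,ds .
$$

Jensen's inequality now gives

$$
\xi(R)\ge(2R)^{-1-w-w^2/(2(1-w))}. \tag{16}
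$$

**Step 2: Existence of the exponent.** Let $\theta=\liminf_{t\to\infty}[-\log\pi(t)/\log t]$, which is finite by (14) and (16). Fix $\epsilon\in(0,1/2)$ and $p>1$. There are arbitrarily large $t$ with $\pi(t)\ge t^{-\theta-\epsilon}$.

By (F6), we can choose $M$ so that, outside an event of probability $t^{-\theta-1}$, some power of two $b\in[t^{1-\epsilon},t]$ has $N_b\le M\sqrt b$. There are only $O(\log t)$ candidates, and $K_b<N_b$ on survival. Hence there are arbitrarily large $b$ with

$$
\mathbb P(\zeta>b,\ K_b\le M\sqrt b)\ge b^{-(\theta+2\epsilon)/(1-\epsilon)}. \tag{17}
$$

Put $M_1=M+1$. Let $E_j$ be the event that the solution of (13) restarted at time $b^j$ from $M_1b^{j/2}$ lives through time $b^{j+1}$ and ends at or below $M_1b^{(j+1)/2}$. These events are increasing, and they have equal probabilities by Brownian scaling.

Suppose the event in (17) occurs, and add $(M_1+1)\min(s,1)$ to $B_s$ for $s\ge0$. Then $K+M_1+1$ solves the shifted equation on $[1,b]$. It starts at or above $M_1$ and, for large $b$, ends below $M_1\sqrt b$. The shifted paths therefore lie in $E_0$. By (F4),

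$$
\mathbb P(E_0)\ge C^{-1}b^{-p(\theta+2\epsilon)/(1-\epsilon)},
$$

with $C$ independent of $b$.

The increasing event $E_*=\{\zeta>1,K_1\le M_1\}$ has positive probability if $M$ was chosen large. By comparison and (F3), $\pi(b^j)\ge\mathbb P(E_*)\mathbb P(E_0)^j$. Since $\pi$ is monotone,

$$
\limsup_{t\to\infty}\frac{-\log\pi(t)}{\log t}\le\frac{-\log\mathbb P(E_0)}{\log b}.
$$

Let $b\to\infty$, and then let $\epsilon\to0$ and $p\to1$. This shows that the limit exists. By (14), $\xi(R)=R^{-2\theta+o(1)}$, so (16) gives the stated upper bound on $\theta$.

**Step 3: The exponent exceeds $1/2$.** Condition on the history when $Y$ first reaches $2^j$. Restart the clock, and rescale space by $2^j$ and time by $4^j$. By optional stopping, the conditional probability of reaching 2 before 0 is $\frac12(1-\mathbb E\int A_s\,ds)$, where the integral runs until exit.

With a probability $p_0>0$ that depends only on $w$, the new increments satisfy $|N_s|\le1/4$ on $[0,2]$ and $W_s\ge3$ on $[1,2]$. On this event $Y\le5/4$ up to time 2. If $Y$ reaches zero by then, $\int A_s\,ds\ge3/4$. Otherwise, taking $v=s$ in (8) gives $A_s\ge7/8$ on $[1,2]$, and the same bound holds. Thus $\xi(2^j)\le[\frac12(1-\frac34p_0)]^j$, which gives $\theta>1/2$.

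**Step 4: The expansion at $w=0$.** Given the upper bound on $\theta$, it suffices to show that $\theta(w)\ge1/2+\gamma w$ for every $\gamma\in(0,1/2)$ and all small $w$.

Before time $\zeta$, the process $Y_s\exp(\int_0^sA_u/Y_u\,du)$ is a nonnegative local martingale. Put $t=R^2/\log^2R$. The probability that $Y$ reaches $R$ before time $t$ is $O(R^{-M})$, so optional stopping gives

$$
\xi(R)\le O(R^{-M})+R^{-1}t^{-\gamma w}+\mathbb P\Big(\zeta>t,\ \int_1^t\frac{A_s}{Y_s}\,ds<\gamma w\log t\Big). \tag{18}
$$

Let $Z=1+N$. For $s,u\ge0$, write $W_s=wN_s+\sqrt{w(1-w)}\,N_s^{(1)}$ and $N_u^{(2)}=-W_{-u/w}$. The processes $N,N^{(1)},N^{(2)}$ are independent standard Brownian motions on $[0,\infty)$. For $\delta\in(0,1)$ and a finite set $J\subset(0,\infty)$, define

$$
\psi_s=\min\Bigg\{\frac1\delta,\ \max_{v\in J}
\frac{\big[(N^{(2)}_{vs}-Z_s-\delta|N^{(1)}_s|)/\sqrt s-\delta\big]^+}{(\delta+v)(\delta+Z_s/\sqrt s)}\Bigg\}.
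$$

On $Z_s\ge0$, this is a bounded Lipschitz function of $s^{-1/2}(Z_s,N_s^{(1)},(N^{(2)}_{vs})_{v\in J})$, and the function does not depend on $w$. Before $\zeta$ we have $0<Y_s\le Z_s$. Using the lags $s+vs/w$ in (8), we obtain, for $w\le\delta^2$ and $s\ge1$,

$$
A_s/Y_s\ge G_s(Z_s)/Z_s\ge w\psi_s/s .
$$

Let $\mathbb Q$ be the measure with density $Z_t\mathbf 1\{Z>0\text{ on }[0,t]\}$. Under $\mathbb Q$, the process $Z$ on $[0,t]$ is the norm of a three-dimensional Brownian motion started at a unit vector. Hence $\Phi=\int_1^t\psi_s\,ds/s$ has mean $\bar\psi\log t+O(1)$. Here $\bar\psi$ is the mean of $\psi_1$ when $Z_1$ is replaced by the norm $\bar Z$ of a standard three-dimensional Gaussian vector.

The variable $\sup_v(N^{(2)}_v-z)/v$ has mean $1/(2z)$. As $\delta$ decreases to zero and $J$ increases to a dense set, monotone convergence therefore gives $\bar\psi\to\mathbb E[1/(2\bar Z^2)]=1/2$. Fix $\delta$ and $J$ with $\bar\psi>\gamma$.

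A shift $\phi$ of the underlying Brownian motions changes $\Phi$ by at most

$$
C\sum_{v\in J\cup\{1\}}\int_1^t|\phi(vs)|s^{-3/2}\,ds\le C\sqrt{\log t}\,\|\phi'\|_2,
$$

by the Cauchy–Schwarz and Hardy inequalities. By (F5), $\mathbb Q(\Phi<\gamma\log t)\le t^{-2\gamma_0}$ for large $t$, where $\gamma_0>0$ does not depend on $w$. The last term in (18) is thus at most

$$
\mathbb E_{\mathbb Q}[Z_t^{-1};\Phi<\gamma\log t]\le(\mathbb E_{\mathbb Q}Z_t^{-2})^{1/2}\,t^{-\gamma_0}\le Ct^{-1/2-\gamma_0}.
$$

We conclude that $\theta(w)\ge1/2+\min(\gamma w,\gamma_0)$ for $w\le\delta^2$. ∎

### A.5. Proof of Lemma 5

**Step 1: Coupling.** The vectors

$$
\big(\rho S_j^\circ-\lambda_3,\ \ S_j^\circ(\chi_j-\rho)-(S^\circ_{\tau+j}-\lambda_3)\big),\qquad j\le n,
$$

are i.i.d. and centered. Their coordinates are uncorrelated, with variances $\sigma^2w$ and $\sigma^2(1-w)$. Couple their partial sums with a Brownian motion $(\mathcal W,\mathcal B)$ by (F2).

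Fix $i\ge2$, the case $i=1$ being immediate from (12). Reverse time by setting

$$
\hat P_s=P_{i-s}-P_i,\quad \hat Q_s=Q_{i-s}-Q_i,\quad
W_s=\mathcal W_{i-s}-\mathcal W_i,\quad B_s=\mathcal B_{i-s}-\mathcal B_i .
$$

These Brownian motions are $\sigma$ times those of Section 4.2. By scaling, the solution of (8) driven by them and started from $y$ survives to time $s$ with probability $\pi(\sigma^2s/y^2)$.

By Lemma 4(i), the conditional mean of $|m_jS_j-S_j^\circ|$ is $\preceq\ell_j^{-1/2}$. By (F1), the sum of these variables over $u$ consecutive indices next to $i$, on either side, is $\preceq1+u/\sqrt{\ell_i}$.

The martingale differences $(S_{\tau+j}-q_{\tau+j})-(S^\circ_{\tau+j}-\lambda_3)$ have conditional variance at most $|a_j|$. By Lemma 4(iii) and (F1), their sum over $i-s\le j<i$ has absolute value $\preceq1+s^{1/4}$. Consequently, for integers $-\ell_i<u<i$ and $0\le s<i$,

$$
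|\hat P_u-W_u|\preceq1+\frac{|u|}{\sqrt{\ell_i}},\qquad
|\hat Q_s-B_s|\preceq1+s^{1/4}+\frac s{\sqrt{\ell_i}}. \tag{19}
$$

**Step 2: Differential inequalities.** Let $\hat K$ be piecewise linear, with $\hat K_0=-x_i$ and slope $a_{i-j}$ on $(j-1,j)$. At integers $s<i$, Equations (5) and (6) give $x_{i-s}=\hat P_s+\hat Q_s-\hat K_s$ and

$$
a_{i-s}=\max\Big\{\lambda_3-\bar q,\ \max_{1\le v\le\ell_i+s}\frac{\hat K_s-\hat Q_s-\hat P_{s-v+1}+\lambda_3}{v}\Big\}. \tag{20}
$$

Enlarge $\Lambda$ to a higher power of $\log k$, and put $\eta=\Lambda/\sqrt{\ell_i}$ and $e_s=\Lambda(1+s^{1/4})+\eta s$. We claim that, with overwhelming probability, for all noninteger $0<s<\min(i-1,\ell_i)$,

$$
\Gamma_s(\hat K_s-e_s)-\eta\le\hat K_s'\le\Gamma_s(\hat K_s+e_s)+\eta. \tag{21}
$$

The left inequality says that $v\hat K_s'\ge\hat K_s-B_s-W_{s-v}-e_s-\eta v$ for every $v>0$. For $v\le\ell_i$, use (20) with $\lceil s\rceil$ and $\lceil v\rceil$, multiply by $\lceil v\rceil$, and apply (19). Rounding costs $\preceq1$, because $|a_j|\le1$ and the Brownian oscillations on unit intervals are $\preceq1$.

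For $v>\ell_i$, nonnegativity of the stock and (12) give $\hat K_s\preceq\sqrt{\ell_i}$. Brownian maximal bounds give $|B_s|+|W_{s-v}|\preceq v/\sqrt{\ell_i}$ for all such $v$. Lemma 4(iii) gives $-\hat K_s'\preceq\ell_i^{-1/2}$. The term $\eta v$ covers all three errors.

The right inequality is trivial if $\hat K_s'\le0$, since $\Gamma_s\ge0$. Otherwise, apply (19) at the maximizing $v$ in (20). This proves (21).

**Step 3: Absorbing the errors.** Define

$$
\phi(s)=2\Lambda+\Lambda(\Lambda^4+s)^{1/4}+2\eta s,\qquad s_0=\min(i-1,\ell_i/\Lambda^2).
$$

Then $\phi(s)\ge e_s+\eta s+\Lambda$, $\phi(0)=2\Lambda+\Lambda^2$, and $\int_0^{s_0}\phi'(s)^2\,ds\le9$.

For (i), suppose that $x_i\le y$. By (21), $\hat K_s+\eta s$ is a supersolution of $K_s'=\Gamma_s(K_s-\phi(s))$. Finiteness of the left side of (21) forces $\hat K_s-e_s\le N_s$. The solution with $K_0=-y$ therefore satisfies

$$
K_s\le\hat K_s+\eta s\le N_s+\phi(s)-\Lambda\qquad(s\le s_0).
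$$

Hence $Y=N+\phi-K$ survives to time $s_0$. It solves (8) from $y+\phi(0)$, with $B$ shifted by $\phi-\phi(0)$. By (F4),

$$
\mathbb P(x_i\le y)\le C_p\,\pi\Big(\frac{\sigma^2s_0}{(y+\phi(0))^2}\Big)^{1/p}+O(k^{-M}).
$$

Taking $p$ close to one and applying Proposition 1 proves (i).

For (ii), let $i\le n/(2\Lambda^2)$, so that $s_0=i-1$. Put $y=\phi(0)+1$, and solve $K_s'=\Gamma_s(K_s+\phi(s))$ from $K_0=-y$. Then $Y=N-\phi-K$ solves (8) from 1, with $B$ shifted by $\phi(0)-\phi$.

Suppose that $Y$ survives to time $s_0$ and that $x_i>y$. By (21), $\hat K_s-\eta s$ is a subsolution that starts below $K$. Comparison and (19) give

$$
x_1=\hat P_{s_0}+\hat Q_{s_0}-\hat K_{s_0}
\ge N_{s_0}-K_{s_0}-e_{s_0}-\eta s_0>\Lambda,
$$

which contradicts (12). Thus survival implies $x_i\le y$, apart from an event of probability $O(k^{-M})$. By (F4),

$$
\mathbb P(x_i\le y)\ge C^{-1}\pi(\sigma^2i)^p-O(k^{-M}).
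$$

Taking $p$ close to one proves (ii). ∎

### A.6. Proof of Proposition 2

**The buffer policy.** Lemma 4(i), Lemma 4(ii) and (12) apply to this policy. We work on the event (12) and first show that $x_i>0$ whenever $d_i\ge2\Lambda^7$.

Let $v=\lfloor d_i/(16\Lambda^2)\rfloor$. On $[i-v,i]$ we have $d_j\in[d_i/2,2d_i]$, and the noise in (5) changes by at most $\sqrt{d_i}/4$. If $x_j>\sqrt{d_j}$ for some $j\in[i-v,i)$, the last such $j$ gives

$$
x_i\ge\sqrt{d_i/2}-1-\sqrt{d_i}/4>0.
$$

Otherwise $a_j\ge\Lambda^3/\sqrt{2d_i}$ throughout, and $x_i\ge v\Lambda^3/\sqrt{2d_i}-\sqrt{d_i}/4>0$. It follows that $\sum_ia_i^2\le4\Lambda^7+\Lambda^6\sum_id_i^{-1}\preceq1$.

To bound the final stock, let $i$ be the last index with $d_i\ge\Lambda^7$. Let $u\le i$ be the last index with $x_u\le\sqrt{d_u}$ or $d_u<\Lambda^7$. Then $x_u\le\sqrt{\ell_u}+2\Lambda^7$, and $a_j\le-\Lambda^3/\sqrt{\ell_u}$ for $u<j<i$. Therefore

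$$
x_i\le2\Lambda^7+1+(1+\Lambda)\sqrt{\ell_u}-\frac{\Lambda^3(\ell_u-\ell_i-1)}{\sqrt{\ell_u}}\preceq1,
$$

and so $I_T\preceq1$. Lemma 2 now gives $\bar V-V^B=O((\log k)^C)$. It also gives $V^*\le\bar V+O(1)$. Since $V^B\le V^*$, the first two claims follow.

**The DPR heuristic.** Here $I_\tau=(c-\sum_{t\le\tau}S_t^\circ)^+$. Its mean is at least $C^{-1}\sqrt k$ by the central limit theorem, so Lemma 2 gives $\bar V-V^H=\Omega(\sqrt k)$.

Conversely, each unit of unmet demand costs a bounded amount. Unmet demand through period $\tau$ equals $(\sum_{t\le\tau}S_t^\circ-c)^+$. Unmet demand after period $\tau$ is at most this amount plus

$$
\max_{0\le i\le n}\sum_{j\le i}(S^\circ_{\tau+j}-S_j^\circ\chi_j).
$$

Both quantities have mean $O(\sqrt k)$ by Doob's inequality. Hence $\bar V-V^H=\Theta(\sqrt k)$, and the bound on $|\bar V-V^*|$ completes the proof. ∎

### A.7. Proof of Proposition 3

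The bounds on $\alpha$ follow from Proposition 1 and $w<(1-\beta)/2$, because $(1-w)/2-w^2/(4(1-w))$ is decreasing and equals $1/8$ at $w=1/2$. In particular, $\theta=\theta(w)<1$. By Lemma 2, Lemma 4 and Proposition 2, it remains to prove that

$$
\mathbb E\sum_{i=1}^na_i^2=k^{1-\theta+o(1)}.
$$

**Upper bound.** Fix $\theta'\in(0,\theta)$. Summing Lemma 5(i) over dyadic levels gives

$$
\mathbb E(1+x_i)^{-2}\le C\sum_{j\ge0}4^{-j}\,\mathbb P(x_i\le2^j)\le(\log k)^Cd_i^{-\theta'},
$$

where the series converges because $\theta'<1$. By Lemma 4(iii), $a_i^2\preceq(1+x_i)^{-2}+\ell_i^{-1}$. Hence $\mathbb E\sum_ia_i^2\le k^{1-\theta'+o(1)}$. Now let $\theta'\to\theta$.

**Lower bound.** Fix $\theta''\in(\theta,1)$ and $\epsilon\in(0,1/4)$. Let $\mathcal V$ be the set of powers of two in $[k^\epsilon,k^{2\epsilon}]$. For $i$ as in Lemma 5(ii) and $v\in\mathcal V$, define

$$
H_{i,v}=\{x_i+P_{i+v}-P_i\le(M+1)\sqrt v\}.
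$$

This event is determined by the history $\mathcal F_i$ at the start of period $\tau+i$.

By (19), $|P_{i+v}-P_i-W_{-v}|\preceq1$. By (F6), we can fix $M$ so that $W_{-v}\le M\sqrt v$ for some $v\in\mathcal V$, outside an event of probability $1/k$. Lemma 5(ii) therefore gives

$$
\sum_{v\in\mathcal V}\mathbb P(H_{i,v})\ge\tfrac12k^{-\theta''}. \tag{22}
$$

We next show that each such event forces a constant loss. Sales in periods $\tau+i,\dots,\tau+i+v-1$ cannot exceed the supply $x_i+\sum_{j=i+1}^{i+v}R_{\tau+j}$. On $H_{i,v}$, this supply has conditional mean at most $v\lambda_3+(M+1)\sqrt v$. Given $\mathcal F_i$, it is independent of the binomial variable $D=\sum_{j=i}^{i+v-1}S^\circ_{\tau+j}$.

The excess of $D$ over the supply is at most $\sum_j|S_{\tau+j}-S^\circ_{\tau+j}|$, and the $j$th term has mean $|a_j|$ given $\mathcal F_j$. By Jensen's inequality and the central limit theorem, on $H_{i,v}$,

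$$
\mathbb E\Big[\sum_{j=i}^{i+v-1}|a_j|\ \Big|\ \mathcal F_i\Big]
\ge\mathbb E\big(D-v\lambda_3-(M+1)\sqrt v\big)^+\ge C^{-1}\sqrt v .
$$

The Cauchy–Schwarz inequality then gives $\mathbb E\sum_{j=i}^{i+v-1}a_j^2\ge C^{-1}\mathbb P(H_{i,v})$.

Finally, sum over $i\le k/(\log k)^C$ and $v\in\mathcal V$. Each index $j$ is counted at most $\sum_{v\in\mathcal V}v\le2k^{2\epsilon}$ times. By (22),

$$
\mathbb E\sum_{j=1}^na_j^2\ge k^{1-\theta''-2\epsilon-o(1)}.
$$

Letting $\epsilon\to0$ and $\theta''\to\theta$ completes the proof. ∎
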